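# Complex Solutions Determine the Strength of Reformulation-Linearization Technique Relaxations with an Objective Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the order at which the Reformulation-Linearization Technique (RLT) detects that a polynomial system has no solution in a box. The number of variables and the degree are fixed, and the coefficients are arbitrary. A complex solution within angle about $t$ of the box forces the order to exceed $\pi/(2t)$. We prove that this is essentially the only obstruction: without such a solution, order $O(t^{-1-\eta})$ suffices for every $\eta>0$. We then apply RLT to a polynomial program after defining one additional variable for its objective and searching over that variable's upper bound. For every feasible program with bounded variables, the resulting bounds either converge finitely or have error $D^{-\rho+o(1)}$ at order $D$, where the rational number $\rho$ is determined by the complex solutions. For box-constrained programs, this scheme at order $O(D^{1/2+\eta})$ dominates direct RLT at order $D$, and the exponent $1/2$ cannot be lowered. The constants are not explicit.

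**Key words:** Polynomial programming, reformulation-linearization technique, infeasibility certificates, Poincaré multipliers, convergence rates.

## 1. Introduction

This paper concerns linear programming bounds for the polynomial program

$$\textbf{PP}:\quad \text{Minimize }\{\phi_0(x):\ \phi_r(x)=0\text{ for } r=1,\dots,R,\ \ x\in\Omega\},\qquad \Omega=[0,1]^n,$$

where the $\phi_r$ are real polynomials of degree at most $\delta$, with $\delta\ge1$. Every polynomial program with bounded variables takes this form after slack variables are added and all variables are scaled; $n$ counts the slacks. Whenever we discuss its optimal value $\nu$, we assume that PP is feasible.

Let $H_D$ be the cone of nonnegative combinations of products of at most $D$ *bound factors* $x_j$ and $1-x_j$. Replacing each monomial by a variable amounts to choosing a linear functional $[\cdot]_\ell$ on the polynomials of degree at most $D$. The RLT constraints [18] of order $D$, including products with the equations, are

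$$[1]_\ell=1,\qquad [h]_\ell\ge0\quad\forall h\in H_D,\qquad [q\phi_r]_\ell=0\quad\text{for } r\ge1,\ \deg(q\phi_r)\le D. \tag{1}$$

For $D\ge\delta$, the *direct bound* $\nu_D$ is the minimum of $[\phi_0]_\ell$ subject to (1).

Sherali and Tuncbilek [19] asked how the bound changes when additional variables are defined before RLT is applied. They proved that all of Shor's quadratic substitutions [20], used jointly, do no better than direct RLT of the same degree. Two questions remain. Can some other additional variable help? And what feature of a formulation decides how strong its RLT relaxation is?

The direct bounds converge (see Lasserre [14]), but slowly. For $R=0$ the error is $O(1/D)$ by de Klerk and Laurent [6], and this is sharp. For general constraints with Łojasiewicz exponent $L$, Heijmans-Kuryatnikova, Vera and Zuluaga [10] obtain accuracy $\varepsilon$ at order $O(\varepsilon^{-2L})$ for linear programming hierarchies, and at order $O(\varepsilon^{-L})$ for Schmüdgen's semidefinite hierarchy. These are worst-case estimates in terms of real data, as is the Powers–Reznick bound [16] for Pólya's theorem.

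A different kind of answer is known in one variable. Poincaré showed that a polynomial positive on the half-line has a multiple with nonnegative coefficients. Meissner and Curtiss [5] bounded its degree using only the arguments of the complex roots (see [11, 17]). Their method factors the polynomial. In several variables, Einsiedler and Tuncel [8] characterize the ideals that contain a polynomial with positive coefficients, but we know of no earlier degree bound in terms of angles.

We prove such a bound for arbitrary polynomial systems. For $0\le t\le1$, define the lens

$$\Lambda_t=\{a+ib:\ 0\le a\le1,\ |b|\le t\,a(1-a)\}\subset\mathbb C .$$

Fix $n$, $\delta$ and any $\eta\in(0,1)$. Our results are as follows.

* If the equations have a solution in $\Lambda_t^n$, where $t>0$, then (1) is feasible for $D\le\pi/(2t)$. If they do not, then (1) is infeasible for $D\ge Ct^{-1-\eta}$. The constant $C$ does not depend on the coefficients, and no regularity is assumed (Theorem 2).
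* Let $\nu_D^*$ be the bound obtained by defining a variable for the objective and searching over its upper bound. Either $\nu_D^*=\nu$ for large $D$, or $\nu-\nu_D^*=D^{-\rho+o(1)}$ for an exponent $\rho$ that we identify (Theorem 3). Under a Łojasiewicz bound with exponent $L$, order $O(\varepsilon^{-L/2-\eta})$ gives accuracy $\varepsilon$, and $L/2$ is best possible (Corollary 1). This concerns a different hierarchy from those of [10], but it uses only linear programs.
* If $R=0$, then $\nu^*_{D'}\ge\nu_D$ whenever $D'\ge CD^{1/2+\eta}$ (Theorem 4).

Searching over an objective cutoff is a familiar device; see, for example, Ahmadi and Hall [1]. The proofs borrow four other ideas: Bergman kernels as multipliers (Catlin and D'Angelo [4]), induction on scales with parabolic rescaling (as in [2]), stratifications adapted to isotropic sets [12], and Chow forms as a measure of distance to a variety (Nesterenko; see [3]).

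## 2. RLT Applied to Polynomial Programs with an Objective Variable

Fix a number $\gamma_0<\min_\Omega\phi_0$, and proceed as follows.

**Step 1** (*Variable Definition*). For a trial value $\gamma>\gamma_0$, form the system

$$\textbf{PP}(\gamma):\quad \phi_0(x)=\gamma_0+(\gamma-\gamma_0)x_0,\qquad \phi_r(x)=0\ \ (r=1,\dots,R),\qquad (x_0,x)\in[0,1]^{n+1}.$$

**Step 2** (*Reformulation and Linearization*). Generate the constraints (1) for these $R+1$ equations in $n+1$ variables.

**Step 3** (*Search*). Let $\nu_D^*$ be the infimum of the values $\gamma>\gamma_0$ for which these constraints are feasible.

REMARK 1. Feasibility passes from $\gamma$ to any $\gamma'>\gamma$, on multiplying $x_0$ by $(\gamma-\gamma_0)/(\gamma'-\gamma_0)$. Thus Step 3 can be done by bisection. For $D\ge\delta$, any solution in Step 2 satisfies (1) for PP and has $[\phi_0]_\ell\le\gamma$. Hence $\nu_D\le\nu_D^*\le\nu$. ∎

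RLT cannot distinguish real solutions from nearby complex ones.

PROPOSITION 1. *If $\phi_1,\dots,\phi_R$ have a common zero $z\in\Lambda_t^n$, where $t>0$, then* (1) *is feasible for every $D\le\pi/(2t)$.*

*Proof.* Put $[q]_\ell=\operatorname{Re}q(z)$. Each of $z_j$ and $1-z_j$ is zero or has argument in $[-t,t]$. A product of at most $D$ of them therefore has nonnegative real part. The other constraints are immediate. ∎

The next two sections prove a converse. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $n,\delta,\eta$ and may change between occurrences. We write $\partial_\xi$ for the derivative along a vector $\xi$, and $B_r$ for the closed Euclidean ball of radius $r$ about the origin. We use semialgebraic choice and cell decomposition as presented in [7].

## 3. Construction of Low-Order Multipliers

For a polynomial $P$ that is positive on $\Omega$, define

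$$\kappa(P)=\max\Big\{1,\ \max_j\max_{x\in\Omega}\frac{x_j(1-x_j)\,|\partial P/\partial x_j|}{P}\Big\}.$$

We seek $g\in H_D$ with $gP-1\in H_D$ and $D\le C\kappa(P)^{1+\eta}$. Propositions 2 and 3 construct a convex function of small slope that bends wherever $\log P$ changes quickly. Proposition 4 converts this function into the coefficients of $g$.

PROPOSITION 2. *Let $p$ be a polynomial of degree at most $\delta$ in $d\le n$ variables that is positive on $B_2$. Put $G(p)=\max\{1,\max_{B_2}|\nabla\log p|\}$. There is a smooth function $\psi$, supported in the interior of $B_2$, such that*

$$\partial_\xi^2\psi+M|\xi|^2\ \ge\ \mathbf 1_{B_1}\,(\partial_\xi\log p)^2\quad\text{on }\mathbb R^d,\text{ for all }\xi, \tag{2}$$

*with $M=C\,G(p)^{1+\eta}$.*

*Proof.* Let $M(p)$ be the infimum of the numbers $M$ for which such a $\psi$ exists. Taking $\psi=0$ gives $M(p)\le G(p)^2$. Therefore

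$$A_k=\sup\{M(p)/G(p)^{1+\eta}:\ G(p)\le k\}$$

is finite. Suppose that $A_k\to\infty$. Choose $p_k$ with $G_k=G(p_k)\le k$ and

$$M(p_k)\ge\tfrac12A_kG_k^{1+\eta}. \tag{3}$$

Then $G_k\to\infty$. We derive a contradiction in four steps.

*(a) The limit of the gradients.* The compact sets

$$\Gamma_k=\{(y,\ G_k^{-1}\nabla\log p_k(y)):y\in B_2\}\subset B_2\times B_1$$

belong to one semialgebraic family. Pass to a subsequence with a Hausdorff limit $\Gamma$. A Hausdorff limit of compact members of a bounded semialgebraic family is semialgebraic [15].

We claim that $\zeta\cdot y'=0$ along every semialgebraic $C^1$ curve $(y(r),\zeta(r))$, $0\le r\le1$, in $\Gamma$. Near a minimizer of $p_k$ on $B_2$, there is a ball of radius $1/(2G_k)$ on which $0<p_k\le e\min_{B_2}p_k$. Since the degree is bounded, $\max_{B_2} p_k\le CG_k^\delta\min_{B_2} p_k$. So the oscillation of $G_k^{-1}\log p_k$ on $B_2$ tends to zero.

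Choose a point $(y_k(r),\zeta_k(r))$ of $\Gamma_k$ nearest to $(y(r),\zeta(r))$, semialgebraically in $r$ and in the parameters of the family. These curves converge uniformly to the given one. Apart from finitely many points, $[0,1]$ splits into a bounded number of intervals on which all their coordinates are $C^1$ and monotone. On each interval,

$$\int\zeta\cdot y'=\int\zeta_k\cdot y_k'+\int(\zeta-\zeta_k)\cdot y_k'+\int\zeta\cdot(y-y_k)'.$$

The first term on the right is an increment of $G_k^{-1}\log p_k$, so it tends to zero. The second tends to zero because $y_k$ has bounded variation, and the third does so by integration by parts. Thus $\int_0^1\zeta\cdot y'=0$. The same holds on every subinterval, which proves the claim.

*(b) A stratification.* Let $\Sigma\subset B_2$ be a smooth semialgebraic manifold. The points $y\in\Sigma$ for which some $(y,\zeta)\in\Gamma$ has $\zeta\not\perp T_y\Sigma$ form a semialgebraic set of dimension less than $\dim\Sigma$. Otherwise, such a $\zeta$ could be chosen as a semialgebraic $C^1$ function on an open part of $\Sigma$, and a suitable curve there would contradict (a).

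By descending induction on dimension, $B_2$ has a finite partition into semialgebraic manifolds such that, for each $(y,\zeta)\in\Gamma$, the vector $\zeta$ is normal to the piece containing $y$. Refinements inherit this property.

By Verdier's theorem [21], there is a refinement into finitely many analytic strata with the following two properties. The frontier of each stratum is a union of strata of lower dimension. Also, near any point of a stratum $\Sigma$, every unit vector in $T_y\Sigma$ lies within $O(|y-y'|)$ of the tangent space at $y'$ to the stratum containing $y'$. Hence each point of $\Sigma$ has a neighborhood $O$ in which

$$|\zeta\cdot v|\le C|y-y'|\,|v|\qquad\text{for } y\in\Sigma\cap O,\ \ v\in T_y\Sigma,\ \ (y',\zeta)\in\Gamma,\ \ y'\in O. \tag{4}$$

In (4) and in the rest of this proof, constants may depend on $\Gamma$ and on the chosen point. They do not depend on $k$ or on the parameter $\sigma$ below.

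*(c) Rescaling near a stratum.* Call a compact set *cheap* if, for every $\theta>0$, it has an open neighborhood $U\subset B_2$ with the following property. For all large $k$, some smooth $\psi$ supported in the interior of $B_2$ satisfies

$$\partial_\xi^2\psi+\theta A_kG_k^{1+\eta}|\xi|^2\ge\mathbf 1_U(\partial_\xi\log p_k)^2\quad\text{on }\mathbb R^d .$$

Adding functions shows that finite unions of cheap sets are cheap. We prove that every point of $\Sigma\cap B_1$ has a cheap neighborhood in $\Sigma$.

In suitable orthogonal coordinates $y=(a,b)$, the stratum is locally a graph $b=q(a)$. One of the two groups of coordinates may be absent. Put $w=b-q(a)$. Shrink $O$ so that it lies in the interior of $B_2$ and $q$ has bounded first and second derivatives there. Let $Y\subset O$ be a small compact neighborhood of the point in $\Sigma$. Fix a smooth cutoff $0\le\chi\le1$ that is supported in $O$ and equals $1$ near $Y$.

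For small $\sigma>0$, let $a_i$ range over the points of a grid of mesh $c\sqrt\sigma$ that lie within $\sqrt\sigma$ of the projection of $Y$. Define affine maps

$$\pi_i(a',b')=\big(a_i+\sqrt\sigma\,a',\ \ q(a_i)+\sqrt\sigma\,Dq(a_i)a'+\sigma b'\big).$$

If $c$ is small, the open set $U=\bigcup_i\pi_i(\operatorname{int}B_1)$ contains $Y$. The sets $\pi_i(B_2)$ have bounded overlap, and they lie in the tube $\mathcal T=\{\chi=1,\ |w|\le C\sigma\}$.

For large $k$, the set $\Gamma_k$ is within distance $\sigma$ of $\Gamma$. By (4), on $\pi_i(B_2)$ the component of $\nabla\log p_k$ tangent to $\Sigma$ at $(a_i,q(a_i))$ is then at most $C\sqrt\sigma\,G_k$. The whole gradient is at most $G_k$. Consequently, for small $\sigma$ and large $k$,

$$G(p_k\circ\pi_i)\le C\sigma G_k\le k .$$

By the definition of $A_k$, there is a $\psi_i$ that satisfies (2) for $p_k\circ\pi_i$ with $M=2A_k(C\sigma G_k)^{1+\eta}$.

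On $\pi_i(B_2)$ we have $|Dq(a)-Dq(a_i)|\le C\sqrt\sigma$, and so $|D\pi_i^{-1}\xi|^2\le C(|\xi|^2/\sigma+|\partial_\xi w|^2/\sigma^2)$. Since $\psi_i\circ\pi_i^{-1}$ vanishes outside $\pi_i(B_2)$,

$$\partial_\xi^2\sum_i\psi_i\circ\pi_i^{-1}\ \ge\ \mathbf 1_U(\partial_\xi\log p_k)^2-CM\,\mathbf 1_{\mathcal T}\Big(\frac{|\xi|^2}{\sigma}+\frac{|\partial_\xi w|^2}{\sigma^2}\Big).$$

As a function of $w$, the quantity $\sqrt{|w|^2+\sigma^2}$ has gradient of norm at most $1$ and Hessian at least $\sigma^2(|w|^2+\sigma^2)^{-3/2}I$. Hence

$$\partial_\xi^2\Big(\chi\sqrt{|w|^2+\sigma^2}\Big)\ge c\,\mathbf 1_{\mathcal T}\frac{|\partial_\xi w|^2}{\sigma}-C|\xi|^2 .$$

Adding $CM/\sigma$ times this function to $\sum_i\psi_i\circ\pi_i^{-1}$ cancels the term in $\partial_\xi w$. The remaining loss is at most $C(M/\sigma)|\xi|^2\le C\sigma^\eta A_kG_k^{1+\eta}|\xi|^2$. Choosing $\sigma$ with $C\sigma^\eta\le\theta$ shows that $Y$ is cheap.

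*(d) Combining the strata.* Let $Y_j$ be the compact set of points of $B_1$ that lie in strata of dimension at most $j$, with $Y_{-1}=\emptyset$. Suppose that $Y_{j-1}$ is cheap. Given $\theta$, take its neighborhood $U$ for $\theta/2$. The compact set $Y_j\setminus U$ meets only strata of dimension $j$, and each of these is relatively open in it. By (c), it is covered by finitely many cheap sets. Treating their union with $\theta/2$ and adding the two functions shows that $Y_j$ is cheap.

Thus $B_1$ is cheap, and $\theta=1/4$ contradicts (3). ∎

We now pass to logarithmic coordinates. Let $P$ have degree at most $\delta$ and be positive on $\Omega$. Write

$$P(x)=\sum_{\beta\in E}P_\beta\prod_jx_j^{\beta_j}(1-x_j)^{\delta-\beta_j},\qquad E\subseteq\{0,\dots,\delta\}^n,\quad P_\beta\ne0,$$

and put $m=(\delta+1)^n$. For $s\in\mathbb R^n$, define

$$f(s)=\sum_{\beta}P_\beta e^{\beta\cdot s},\qquad S(s)=\sum_\beta|P_\beta|e^{\beta\cdot s},\qquad u_\beta(s)=|P_\beta|e^{\beta\cdot s}/S(s).$$

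Since $P$ is positive at the vertices of $\Omega$, the set $E$ contains $\{0,\delta\}^n$. Hence $\log S$ is strictly convex, and

$$\log S(s)-\delta\sum_j\max\{s_j,0\}\quad\text{is bounded on }\mathbb R^n. \tag{5}$$

The bound in (5) may depend on $P$; its size is never used.

With $x_j=e^{s_j}/(1+e^{s_j})$, we have $f=P\prod_j(1+e^{s_j})^\delta$. So $|\nabla\log f|\le G$ for some $G$ with $2\le G\le C\kappa(P)$. For fixed $s$, the polynomial $\sum P_\beta e^{\beta\cdot s}y^\beta$ is then bounded by $Cf(s)$ on $[1,1+1/G]^n$. Its coefficients are therefore at most $CG^{n\delta}f(s)$, which gives

$$\epsilon\le f/S\le1,\qquad\text{where }\epsilon=cG^{-n\delta}.$$

Let $\lambda\ge m$ be a large integer, to be fixed in terms of $n$ and $\delta$. The constants in the next two proofs do not depend on $\lambda$. Put

$$J=\lceil\log(\lambda/\epsilon^2)\rceil,\qquad \tau=e^{-J},\qquad \mathcal B=\log S+\sum_{\beta\in E}\sum_{k=0}^J\log\big(S+e^k|P_\beta|e^{\beta\cdot s}\big),$$

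and write $Q=\partial_\xi^2\mathcal B$.

The second derivative of each summand of $\mathcal B$ is the variance of $\beta\cdot\xi$ under the weights given by its terms. For a given $\beta$, choose the largest $k\le J$ with $e^ku_\beta\le1$. In that summand, $\beta$ has weight at least $\min\{1,u_\beta/\tau\}/(2e)$, and any other $\beta'$ has weight at least $u_{\beta'}/2$. Therefore

$$\min\{1,u_\beta/\tau\}\;u_{\beta'}\,\big((\beta-\beta')\cdot\xi\big)^2\le CQ\qquad\forall\beta,\beta'\in E. \tag{6}$$

Since $\partial_\xi u_\beta=u_\beta\sum_{\beta'}u_{\beta'}(\beta-\beta')\cdot\xi$, the Cauchy–Schwarz inequality gives

$$\big(\partial_\xi\log(u_\beta+\tau)\big)^2\le CQ. \tag{7}$$

We attach the following notation to a reference point $s^0$. Let $\beta^*$ maximize $u_\beta(s^0)$, so that $u_{\beta^*}(s^0)\ge1/m\ge\tau$. Put

$$A=\{\beta:u_\beta(s^0)\ge\tau\},\quad v_\beta=\frac{u_\beta}{u_{\beta^*}},\quad F=\sum_{\beta\in E}\operatorname{sgn}(P_\beta)v_\beta,\quad F_A=\sum_{\beta\in A}\operatorname{sgn}(P_\beta)v_\beta. \tag{8}$$

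Each $v_\beta$ is a positive multiple of $e^{(\beta-\beta^*)\cdot s}$, and $F=(f/S)/u_{\beta^*}\ge\epsilon$ everywhere.

PROPOSITION 3. *If $\lambda$ is large enough, there are a smooth function $\Phi$ on $\mathbb R^n$ and a positive integer $N_0\le CG^{1+\eta}J^{m+1}$ such that $\Phi-N_0\log S$ is bounded and*

$$\partial_\xi^2\Phi\ge\big(\partial_\xi\log(f/S)\big)^2+Q. \tag{9}$$

*Proof.* Fix a reference point $s^0$. Let $b_1,\dots,b_d$ be a basis of the lattice generated by $\{\beta-\beta^*:\beta\in A\}$. We fix one such basis for each of the finitely many possible pairs $(A,\beta^*)$. Put

$$y_i(s)=4\big(e^{b_i\cdot(s-s^0)}-1\big).$$

Multiplying $F_A$ by a bounded power of $\prod_i(1+y_i/4)$ gives a polynomial $p(y)$ of bounded degree.

Every $y\in B_2$ equals $y(s)$ for some $s$ with $|s-s^0|\le C$. At such a point, $F-F_A$ and its gradient are at most $C\tau$, and $C\tau\le\epsilon/2$ for large $\lambda$. Since $F\ge\epsilon$ and $|\nabla\log F|\le CG$, it follows that $p>0$ on $B_2$ and $G(p)\le CG$.

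Proposition 2, applied with the degree of $p$, provides $\psi$ with $M=CG^{1+\eta}$. If $d=0$, take $\psi=0$. The function $\psi+M|y|^2/2$ is convex and equals $M|y|^2/2$ outside $B_2$. Hence $|\psi|+|\nabla\psi|\le CM$.

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[0,4m]$ and $0$ on $[8m,\infty)$. Define

$$X=\prod_{\beta\in E\setminus A}\chi(v_\beta/\tau),\qquad\Psi(s)=X(s)\,\psi(y(s)).$$

The function $\Psi$ is bounded, and it is supported in

$$Z=\{s:\ y(s)\in B_2,\ \ v_\beta(s)\le8m\tau\ \ \forall\beta\notin A\}.$$

On $Z$ we have $c\tau\le v_\beta\le C$ for $\beta\in A$, and hence $u_{\beta^*}\ge c$. Taking $\beta'=\beta^*$ in (6) gives, on $Z$,

$$(b_i\cdot\xi)^2\le CQ,\qquad (v_\beta/\tau)\big((\beta-\beta^*)\cdot\xi\big)^2\le CQ\quad\forall\beta\notin A. \tag{10}$$

Thus $|\partial_\xi y|^2$, $|\partial_\xi^2y|$, $|\partial_\xi X|^2$ and $|\partial_\xi^2X|$ are all at most $CQ$ on $Z$. Let $U=\{s:y(s)\in B_1,\ X(s)=1\}$. By (2) and the chain rule,

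$$\partial_\xi^2\Psi\ge\mathbf 1_U\big(\partial_\xi\log p(y(s))\big)^2-CMQ\quad\text{on }\mathbb R^n. \tag{11}$$

On $U$, (10) gives $|\partial_\xi F_A|\le C\sqrt Q$ and $|\partial_\xi(F-F_A)|\le C\tau\sqrt Q$. Also $|F-F_A|\le C\tau$ and $F,F_A\ge\epsilon/2$. As $\tau\le\epsilon^2$, we obtain $|\partial_\xi\log(F/F_A)|\le C\sqrt Q$. The derivatives of $\log(F_A/p)$ and $\log u_{\beta^*}$ obey the same bound, by (10) and (7). Since $f/S=Fu_{\beta^*}$,

$$\big(\partial_\xi\log(f/S)\big)^2\le2\big(\partial_\xi\log p(y(s))\big)^2+CQ\quad\text{on }U. \tag{12}$$

It remains to cover $\mathbb R^n$ by few sets $U$. The vector $(\log(u_\beta+\tau))_{\beta\in E}$ lies in a cube of side $J+1$. Divide this cube into at most $CJ^m$ subcubes of small constant side $c$, and choose a reference point for each subcube that is attained.

Suppose that $s$ and $s^0$ give the same subcube. Then $u_\beta(s)/u_\beta(s^0)=1+O(c)$ for $\beta\in A$, and $u_\beta(s)\le2\tau$ for $\beta\notin A$. For small $c$, it follows that $y(s)\in B_1$ and that $v_\beta(s)\le4m\tau$ for $\beta\notin A$. So $s\in U$.

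Put $\Phi=2\sum\Psi+\lceil CMJ^m\rceil\,\mathcal B$, where the sum is over the reference points. Then (11) and (12) imply (9). Finally, $\mathcal B-(1+|E|(J+1))\log S$ is bounded, which gives the assertion about $N_0$. ∎

Put $N=\lambda N_0\delta$. For $\alpha\in\mathbb Z^n$, define

$$g_\alpha=\Big(\int_{\mathbb R^n}e^{\alpha\cdot s-\lambda\Phi(s)}\,ds\Big)^{-1},\qquad h_\alpha=\sum_{\beta\in E}P_\beta\,g_{\alpha-\beta},$$

with $1/\infty=0$. By (5), $g_\alpha$ is positive for $\alpha\in\{1,\dots,N-1\}^n$ and zero otherwise.

PROPOSITION 4. *If $\lambda$ is large enough in terms of $n$ and $\delta$, then $h_\alpha>0$ for every $\alpha\in\{1,\dots,N+\delta-1\}^n$.*

*Proof.* We use the following growth estimate. There is a constant $C_1=C_1(m)$ such that every linear combination $q(r)$ of at most $m$ functions $e^{a_ir}$, with $a_i\in[-1,1]$, satisfies

$$|q(r)|\le C_1e^{C_1|r|}\max_{[0,1]}|q|. \tag{13}$$

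Indeed, $q$ solves $\prod_i(d/dr-a_i)q=0$. By compactness of the set of exponents, its initial data are bounded by a constant times $\max_{[0,1]}|q|$. Gronwall's inequality then gives (13). Put $T=2C_1+4$ and $\theta=\sqrt{T/\lambda}$.

Fix $\alpha$. By (5), the function $\lambda\Phi+\log S-\alpha\cdot s$ has a minimizer $s^0$. Use (8) with this reference point, and define

$$\Delta(\xi)=\lambda\big(\Phi(s^0+\xi)-\Phi(s^0)-\nabla\Phi(s^0)\cdot\xi\big),\qquad K=\{\xi:\Delta(2\xi)\le T\}.$$

Since $\Phi$ is strictly convex, $K$ is a compact convex set with $0$ in its interior. Let $\|\xi\|_K=\min\{r\ge0:\xi\in rK\}$.

*(a) Estimates on $s^0+K$.* For $\xi\in K$, Taylor's formula gives

$$\int_0^1\partial_\xi^2\Phi(s^0+r\xi)\,dr\le\Delta(2\xi)/\lambda\le\theta^2. \tag{14}$$

By (7), (9) and the Cauchy–Schwarz inequality, $\log(f/S)$ and every $\log(u_\beta+\tau)$ vary by at most $C\theta$ on $s^0+K$. For small $\theta$, the same holds for $\log u_\beta$ when $\beta\in A$. Hence, for $\xi\in K$,

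$$|(\beta-\beta^*)\cdot\xi|\le C\theta\le\tfrac12\quad(\beta\in A),\qquad v_\beta(s^0+\xi)\le C\tau\quad(\beta\notin A), \tag{15}$$

$$|F_A(s^0+\xi)-F(s^0)|\le C\theta F(s^0)+C\tau. \tag{16}$$

Let $a=\nabla\log S(s^0)-\beta^*$, which is the gradient of $-\log u_{\beta^*}$ at $s^0$. The second derivative of this function is $\partial_\xi^2\log S$, which lies between $0$ and $\partial_\xi^2\Phi$. By (14), the function differs from its tangent plane by at most $\theta^2$ on $s^0+K$. So $|a\cdot\xi|\le C\theta\le1$ on $K$.

*(b) A probability measure.* By the choice of $s^0$, the integrand defining $g_{\alpha-\beta^*}$, evaluated at $s^0+\xi$, is proportional to $e^{a\cdot\xi-\Delta(\xi)}$. This function is at least $e^{-T-1}$ on $K$. By convexity, $\Delta(\xi)\ge T(\|\xi\|_K/2-1)$. Therefore

$$\int e^{C_1\|\xi\|_K}\,e^{a\cdot\xi-\Delta(\xi)}\,d\xi\le e^T\int e^{-\|\xi\|_K}\,d\xi=e^T\,n!\operatorname{vol}K .$$

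In particular, $g_{\alpha-\beta^*}>0$. Let $\xi$ be a random vector with density proportional to $e^{a\cdot\xi-\Delta(\xi)}$. Then

$$\Pr(\xi\in K)\ge c,\qquad\mathbb E\,e^{C_1\|\xi\|_K}\le C. \tag{17}$$

With $\mu_\beta=\mathbb E\,e^{-(\beta-\beta^*)\cdot\xi}\in(0,\infty]$, the definition of $h_\alpha$ becomes

$$\frac{h_\alpha}{|P_{\beta^*}|\,g_{\alpha-\beta^*}}=\sum_{\beta\in E}\operatorname{sgn}(P_\beta)\frac{v_\beta(s^0)}{\mu_\beta}. \tag{18}$$

For $\beta\notin A$, (15) and (17) give $v_\beta(s^0)/\mu_\beta=1/\mathbb E[1/v_\beta(s^0+\xi)]\le C\tau$.

*(c) The terms with $\beta\in A$.* Give the space $\mathcal E=\operatorname{span}\{v_\beta:\beta\in A\}$ the supremum norm on $s^0+K$. It contains the constant $v_{\beta^*}=1$. For $q\in\mathcal E$, define $(\mathcal Mq)(s)=\mathbb E\,q(s-\xi)$.

Let $k\in K$, and write $\xi=rk'$ with $r=\|\xi\|_K$ and $k'\in K$. Then

$$k-\xi=k'+(1+r)\Big(\frac{k}{1+r}-k'\Big),$$

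and both $k'$ and $k/(1+r)$ lie in $K$. By (15), we may apply (13) on the line through these two points. This gives $|q(s^0+k-\xi)|\le C_1e^{C_1(1+r)}\|q\|$. By (17), $\mathcal M$ is well defined and $\|\mathcal M\|\le C$.

The functions $v_\beta$, $\beta\in A$, form a basis of eigenvectors of $\mathcal M$. Their eigenvalues are $\mu_\beta$, and $\mu_\beta\ge c$ by (15) and (17). Since $\dim\mathcal E\le m$, the Cayley–Hamilton theorem gives $\|\mathcal M^{-1}\|\le C$.

The terms of (18) with $\beta\in A$ sum to $(\mathcal M^{-1}F_A)(s^0)$, and $\mathcal M^{-1}$ fixes constants. By (16), the whole of (18) is therefore at least

$$(1-C\theta)F(s^0)-C\tau .$$

Since $F(s^0)\ge\epsilon$ and $\tau\le\epsilon/\lambda$, this is positive for large $\lambda$. ∎

THEOREM 1. *Let $P$ have degree at most $\delta$ and be positive on $\Omega$. For some $D\le C\kappa(P)^{1+\eta}$, there is a $g\in H_D$ with $gP-1\in H_D$. Conversely, any such $D\ge1$ satisfies $D\ge\kappa(P)$.*

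*Proof.* Put $g=\sum_\alpha g_\alpha\prod_jx_j^{\alpha_j-1}(1-x_j)^{N-1-\alpha_j}$. Then

$$gP=\sum_{\alpha\in\{1,\dots,N+\delta-1\}^n}h_\alpha\prod_jx_j^{\alpha_j-1}(1-x_j)^{N+\delta-1-\alpha_j},$$

and every $h_\alpha$ is positive by Proposition 4. The constant $1$ is a combination of the same products. After scaling $g$, we thus have $gP-1\in H_D$ with $D=n(N+\delta)$. Here $D\le CG^{1+\eta}(\log G)^{m+1}$. Applying the construction with $\eta/2$ absorbs the logarithm.

For the converse, let $h$ be a nonzero member of $H_D$. In the interior of $\Omega$, the quantity $x_j(1-x_j)\,\partial\log h/\partial x_j$ lies in $[-Dx_j,\ D(1-x_j)]$. This holds for each product of bound factors, and it passes to positive combinations. The interval has length $D$, and $P$ is a quotient of two such polynomials. ∎

## 4. Determination of the RLT Order by the Complex Solutions

To apply Theorem 1 to a system, we need a single polynomial that vanishes on its complex solutions and has small $\kappa$.

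PROPOSITION 5. *Let $V\subset\mathbb C^n$ be the zero set of $\phi_1,\dots,\phi_R$, and suppose that $V\cap\Lambda_t^n=\emptyset$, where $0<t\le1$. There is a real polynomial $P$ of degree at most $C$ that vanishes on $V$, is positive on $\Omega$, and satisfies $\kappa(P)\le C/t$.*

*Proof.* For $0<\tau\le1$ and $a\in\Omega$, put $W(x)=x(1-x)+\tau$ and

$$\Pi_a=\{z\in\mathbb C^n:\ |z_j-a_j|\le tW(a_j)/4\ \ \forall j\}.$$

If $a_j(1-a_j)\ge\tau$, the $j$th disc has radius at most $ta_j(1-a_j)/2$, so it lies in $\Lambda_t$. Otherwise it lies within $\tau$ of $a_j$. Since $\Lambda_t^n$ is compact, we can fix $\tau$ so that every $\Pi_a$ misses $V$. No constant below depends on $\tau$.

By Bézout's theorem, the number and the degrees of the irreducible components of $V$ are bounded. Let $Y$ be a component of dimension $d<n$ and degree $k$. Its Chow form $\mathcal R_Y(l_0,\dots,l_d)$ is a polynomial in $d+1$ affine forms, homogeneous of degree $k$ in each. It vanishes exactly when the forms have a common zero on the projective closure of $Y$. The Chow forms of effective cycles of given dimension and degree form a closed subset of projective space [9, Chapters 3 and 4].

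For a $(d+1)\times n$ matrix $U$ with rows $U_i$, let $F_Y(x,U)$ be the value of $\mathcal R_Y$ at the forms $z\mapsto U_i\cdot(z-x)$. Then $F_Y(x,\cdot)$ is the zero polynomial exactly when $x\in Y$. Let $\|\cdot\|$ be the Euclidean norm of the coefficients. We claim that, for any irreducible $Y$ of this dimension and degree that misses the closed unit polydisc,

$$\|F_Y(x,\cdot)\|\le C\,\|F_Y(0,\cdot)\|\quad\text{for all $x$ in that polydisc}. \tag{19}$$

Normalize $\|\mathcal R_Y\|=1$, so that the left side is bounded. If (19) fails, a sequence $\mathcal R_{Y_i}$ converges to the Chow form $\mathcal R$ of a cycle containing $0$. Choose $l_1,\dots,l_d$ that vanish at $0$ and meet this cycle in a finite set. Then $\mathcal R(\cdot,l_1,\dots,l_d)$ is nonzero and has the factor $l\mapsto l(0)$.

For large $i$, the polynomial $\mathcal R_{Y_i}(\cdot,l_1,\dots,l_d)$ is also nonzero. It is therefore a product of evaluations at points of the projective closure of $Y_i$. Pass to a subsequence along which these points converge. By unique factorization, one of them tends to $0$. This contradiction proves (19).

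Return to a component $Y$ of $V$. Write $F_Y(x,U)=\sum_\omega F_\omega(x)U^\omega$, and let $\omega_j$ be the degree of $U^\omega$ in column $j$. Put $k'=(d+1)k$, so that $\sum_j\omega_j=k'$. Define

$$P_Y(x)=\sum_\omega F_\omega(x)\,\overline{F_\omega}(x)\prod_jW(x_j)^{2(k'-\omega_j)},$$

where the bar conjugates coefficients. This real polynomial has bounded degree, vanishes on $Y$, and is positive on $\Omega$.

Map $\Pi_a$ affinely onto the unit polydisc. Up to a common constant factor, this multiplies each coefficient $F_\omega$ by $\prod_jW(a_j)^{-\omega_j}$. For real $x\in\Pi_a$, we also have $\frac12\le W(x_j)/W(a_j)\le\frac32$. Hence (19) gives

$$0\le P_Y(x)\le CP_Y(a)\qquad\forall x\in\Pi_a\cap\mathbb R^n .$$

Markov's inequality on this box yields $W(a_j)\,|\partial P_Y/\partial x_j(a)|\le(C/t)P_Y(a)$. So $\kappa(P_Y)\le C/t$. Take $P=\prod_YP_Y$, with $P=1$ if $V$ is empty. ∎

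THEOREM 2. *Let $\phi_1,\dots,\phi_R$ be real polynomials of degree at most $\delta$ in $n$ variables, and let $0<t\le1$.*

*(a) If they have a common zero in $\Lambda_t^n$, then* (1) *is feasible for all $D\le\pi/(2t)$.*

*(b) If they have none, then* (1) *is infeasible for all $D\ge Ct^{-1-\eta}$, where $C$ depends only on $n$, $\delta$ and $\eta$.*

*Proof.* Part (a) is Proposition 1. For (b), take $P$ from Proposition 5. By Theorem 1, there is a $g\in H_{D_0}$ with $gP-1\in H_{D_0}$ and $D_0\le Ct^{-1-\eta}$.

Since $P$ vanishes on $V$ and has bounded degree, the effective Nullstellensatz [13] gives $P^k=\sum_rq_r\phi_r$, with $k$ and the degrees of the $q_r$ bounded in terms of $n$ and $\delta$. Taking real parts makes the $q_r$ real. Now

$$(gP)^k=\sum_rg^kq_r\phi_r\qquad\text{and}\qquad(gP)^k-1\in H_{kD_0}.$$

For $D\ge kD_0+C$, the constraints (1) would give both $[(gP)^k]_\ell=0$ and $[(gP)^k]_\ell\ge1$. ∎

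We return to optimization. Define the optimal value of PP over the lens by

$$\hat\nu(t)=\inf\{\gamma>\gamma_0:\ \text{the equations of PP}(\gamma)\text{ have a solution in }\Lambda_t^{n+1}\}.$$

This function is nonincreasing and semialgebraic. By compactness, it tends to $\hat\nu(0)=\nu$ as $t\downarrow0$. Its Puiseux expansion leaves two cases. Either $\hat\nu(t)=\nu$ for all small $t$, or

$$\nu-\hat\nu(t)=\Theta(t^\rho)\quad\text{as }t\downarrow0,\qquad\text{for a rational }\rho>0. \tag{20}$$

THEOREM 3. *There is a constant $C=C(n,\delta,\eta)\ge2$ such that, for every feasible Problem* PP *and every $D$ with $CD^{-1+\eta}\le1$,*

$$\hat\nu\big(CD^{-1+\eta}\big)\ \le\ \nu_D^*\ \le\ \hat\nu\big(\pi/(2D)\big). \tag{21}$$

*Consequently, $\nu_D^*=\nu$ for large $D$ if and only if $\hat\nu(t)=\nu$ for some $t>0$. Otherwise $\nu-\nu_D^*=D^{-\rho+o(1)}$, with $\rho$ as in* (20).

*Proof.* Apply Theorem 2 to PP$(\gamma)$. Part (a) gives the upper bound. Put $t=CD^{-1+\eta}$ with $C$ large. Since $(1-\eta)(1+\eta)\le1$, part (b) applies at order $D$ to every $\gamma$ with $\gamma_0<\gamma<\hat\nu(t)$. This gives the lower bound. The remaining assertions follow from (20) and (21), because $\eta$ is arbitrary. ∎

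COROLLARY 1. *Suppose that, for some $L\ge1$ and $K>0$,*

$$\phi_0(x)\ge\nu-K\max_{r\ge1}|\phi_r(x)|^{1/L}\qquad\forall x\in\Omega. \tag{22}$$

*Then $\nu-\nu_D^*=O(D^{-2/L+\eta})$ for every $\eta>0$, with a constant depending on the problem and on $\eta$. For every integer $L\ge1$, the exponent $2/L$ is best possible.*

*Proof.* Let $(z_0,z)\in\Lambda_t^{n+1}$ solve the equations of PP$(\gamma)$, and put $a=\operatorname{Re}z\in\Omega$. The linear term in the expansion of $\phi_r(z)$ about $a$ is purely imaginary, so $\operatorname{Re}\phi_r(z)=\phi_r(a)+O(t^2)$. Hence $\phi_r(a)=O(t^2)$ for $r\ge1$, and $\phi_0(a)\le\gamma+O(t^2)$. By (22), $\hat\nu(t)\ge\nu-O(t^{2/L})$. Now apply (21).

For sharpness, minimize $-x_1$ over $[0,1]^2$ subject to $x_1^L+(x_2-\frac12)^2=0$. Here $\nu=0$, and (22) holds. The point $x_1=(t/4)^{2/L}$, $x_2=\frac12+it/4$ shows that $\hat\nu(t)\le-(t/4)^{2/L}$. ∎

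REMARK 2. Condition (22) follows from a Łojasiewicz error bound with exponent $L$ for the constraints, so it always holds for some $L$. It holds with $L=1$ under a Lipschitz error bound, and in particular for linear constraints. In that case the error is $O(D^{-2+\eta})$, however degenerate the minimizers are. ∎

## 5. Dominance over Direct RLT of Higher Order

For box-constrained problems, the improvement over the direct bound holds instance by instance. The reason is that a polynomial of fixed degree in $H_D$ cannot vary quickly.

PROPOSITION 6. *If $P\in H_D$, $D\ge1$, has degree at most $\delta$ and is positive on $\Omega$, then $\kappa(P)\le C\sqrt D$.*

*Proof.* Fix all variables but one, and write that one as $x=e^s/(1+e^s)$. Then $P=\sum_{k=0}^Dc_kx^k(1-x)^{D-k}$ with $c_k\ge0$. Therefore

$$l(s)=\log P=\log\sum_kc_ke^{ks}-D\log(1+e^s)$$

satisfies $l''\ge-D/4$.

Suppose that $l'(s_0)=G>0$; a negative derivative is treated by exchanging $x$ and $1-x$. Put $r=\min\{1,G/D\}$. Then $l'\ge G/2$ on $[s_0,s_0+r]$. So the value of $P$ at $s_0+r$ is at least $e^{Gr/4}$ times its maximum on $[s_0,s_0+r/2]$.

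Since $r\le1$, the two corresponding intervals of $x$ have comparable lengths. As $P$ has degree at most $\delta$ in $x$, it follows that $e^{Gr/4}\le C$. Hence $\min\{G,G^2/D\}\le C$. Finally, $l'=x(1-x)P'/P$, which proves the assertion. ∎

THEOREM 4. *Suppose that $R=0$. There is a constant $C=C(n,\delta,\eta)$ such that*

$$\nu^*_{D'}\ge\nu_D\qquad\text{whenever }D\ge\delta\text{ and }D'\ge CD^{1/2+\eta}.$$

*Proof.* Let $\gamma_0<\gamma<\nu_D$, and put $P=\phi_0-\gamma$. This polynomial is positive on $\Omega$, and it lies in $H_D$ by linear programming duality. By Proposition 6 and Theorem 1, there is a $g\in H_{D_0}$ with $gP-1\in H_{D_0}$ and $D_0\le CD^{1/2+\eta}$.

At any order $D'\ge D_0+\delta$, the RLT constraints for PP$(\gamma)$ would imply

$$1\le[gP]_\ell=-(\gamma-\gamma_0)\,[g\,(1-x_0)]_\ell\le0. \tag{23}$$

So they are infeasible for every such $\gamma$. ∎

By Theorem 1 and Remark 1 of [19], $\nu^*_{D'}$ then also dominates the bound obtained from all of Shor's quadrifications jointly, with products up to degree $D$.

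## 6. A Numerical Comparison of the Two Bounds

Both bounds can be computed exactly for the problem of minimizing $(x-\frac12)^2$ over $[0,1]$. Take $\gamma_0=-1$, and let $D\ge2$ be even. The direct bound is the least Bernstein coefficient of order $D$:

$$\nu_D=\min_{0\le k\le D}\Big\{\frac{k(k-1)}{D(D-1)}-\frac kD+\frac14\Big\}=-\frac1{4(D-1)} .$$

For the other bound, write $\gamma=-b^2$ with $b>0$, and put $\vartheta=2\arctan(2b)$. The point $x=\frac12+ib$, $x_0=1$ solves the equation of PP$(\gamma)$, and the factors $x$ and $1-x$ have arguments $\pm\vartheta/2$. As in Proposition 1, the RLT constraints are feasible if $\vartheta\le\pi/D$.

If $\vartheta>\pi/D$, write

$$P=\phi_0-\gamma=(\tfrac14+b^2)\big(x^2-2\cos\vartheta\;x(1-x)+(1-x)^2\big),$$

and use the multiplier $g=\sum_{k=1}^{D-1}\sin(k\pi/D)\,x^{k-1}(1-x)^{D-1-k}$, which is of Meissner's type [17]. Apart from the factor $\frac14+b^2$, the coefficient of $x^k(1-x)^{D-k}$ in $gP$ is $2(\cos(\pi/D)-\cos\vartheta)\sin(k\pi/D)$ for $0<k<D$. It is $\sin(\pi/D)$ for $k=0$ and $k=D$. All these coefficients are positive, so (23) applies after scaling $g$. Hence

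$$\nu_D^*=-\tfrac14\tan^2\frac{\pi}{2D}\sim-\frac{\pi^2}{16D^2}.$$

*Table I.* Errors of the two bounds, evaluated from the exact formulas.

| Order $D$ | $\nu-\nu_D$ | $\nu-\nu_D^*$ |
|---|---|---|
| 2 | $2.50\times10^{-1}$ | $2.50\times10^{-1}$ |
| 4 | $8.33\times10^{-2}$ | $4.29\times10^{-2}$ |
| 10 | $2.78\times10^{-2}$ | $6.27\times10^{-3}$ |
| 100 | $2.53\times10^{-3}$ | $6.17\times10^{-5}$ |
| 1000 | $2.50\times10^{-4}$ | $6.17\times10^{-7}$ |

In this example, $\nu^*_{D'}\ge\nu_D$ requires $D'\ge(\pi/2-o(1))\sqrt D$. So the exponent $1/2$ in Theorem 4 cannot be lowered.

Three limitations remain. Our constants come from compactness arguments, and we have no estimate of their growth with $n$, $\delta$ or $1/\eta$. We do not know whether $\eta$ can be taken to be zero in several variables. Finally, Theorem 4 is proved only for box constraints, whereas Theorems 2 and 3 allow arbitrary polynomial constraints.

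## References

1. Ahmadi, A.A. and G. Hall (2019), On the Construction of Converging Hierarchies for Polynomial Optimization Based on Certificates of Global Positivity, *Mathematics of Operations Research* **44**, 1192–1207.
2. Bourgain, J. and C. Demeter (2015), The Proof of the $l^2$ Decoupling Conjecture, *Annals of Mathematics* **182**, 351–389.
3. Brownawell, W.D. (1987), Bounds for the Degrees in the Nullstellensatz, *Annals of Mathematics* **126**, 577–591.
4. Catlin, D.W. and J.P. D'Angelo (1996), A Stabilization Theorem for Hermitian Forms and Applications to Holomorphic Mappings, *Mathematical Research Letters* **3**, 149–166.
5. Curtiss, D.R. (1918), Recent Extensions of Descartes' Rule of Signs, *Annals of Mathematics* **19**, 251–278.
6. de Klerk, E. and M. Laurent (2010), Error Bounds for Some Semidefinite Programming Approaches to Polynomial Minimization on the Hypercube, *SIAM Journal on Optimization* **20**, 3104–3120.
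7. van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press.
8. Einsiedler, M. and S. Tuncel (2001), When Does a Polynomial Ideal Contain a Positive Polynomial?, *Journal of Pure and Applied Algebra* **164**, 149–152.
9. Gelfand, I.M., M.M. Kapranov, and A.V. Zelevinsky (1994), *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser.
10. Heijmans-Kuryatnikova, O., J.C. Vera, and L.F. Zuluaga (2026), Degree Bounds for Positivstellensätze of General Semialgebraic Sets, arXiv:2605.15821.
11. Hong, H. and B. Riggs (2023), Optimality of Curtiss Bound on Poincaré Multiplier for Positive Univariate Polynomials, arXiv:2301.00331.
12. Kashiwara, M. and P. Schapira (1990), *Sheaves on Manifolds*, Springer-Verlag, Chapter VIII.
13. Kollár, J. (1988), Sharp Effective Nullstellensatz, *Journal of the American Mathematical Society* **1**, 963–975.
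14. Lasserre, J.B. (2005), Polynomial Programming: LP-Relaxations Also Converge, *SIAM Journal on Optimization* **15**, 383–393.
15. Lion, J.-M. and P. Speissegger (2004), A Geometric Proof of the Definability of Hausdorff Limits, *Selecta Mathematica* **10**, 377–390.
16. Powers, V. and B. Reznick (2001), A New Bound for Pólya's Theorem with Applications to Polynomials Positive on Polyhedra, *Journal of Pure and Applied Algebra* **164**, 221–229.
17. Riggs, B. (2025), A New Proof of Meissner's Optimal Bound on the Degree of a Poincaré Multiplier and an Improved Optimal Degree Multiplier, arXiv:2509.09008.
18. Sherali, H.D. and C.H. Tuncbilek (1992), A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique, *Journal of Global Optimization* **2**, 101–112.
19. Sherali, H.D. and C.H. Tuncbilek (1997), Comparison of Two Reformulation-Linearization Technique Based Linear Programming Relaxations for Polynomial Programming Problems, *Journal of Global Optimization* **10**, 381–390.
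20. Shor, N.Z. (1990), Dual Quadratic Estimates in Polynomial and Boolean Programming, *Annals of Operations Research* **25**, 163–168.
21. Verdier, J.-L. (1976), Stratifications de Whitney et Théorème de Bertini–Sard, *Inventiones Mathematicae* **36**, 295–312.
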